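# A SHORT PROOF OF THE FABIAN–HANNAN RATES IN BLACKWELL'S MINIMAX THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider repeated plays of a finite game whose vector loss has finite second moments. Fabian and Hannan (1997) bounded the mean square distance of the average loss from a compact set with Blackwell's separation property, when Blackwell's strategy is used. They also obtained almost sure rates that are uniform in the opponent's strategy. We prove their theorem, with a constant no larger than theirs, by expanding one square and telescoping one sum. No numerical computation and no theorem on martingales is used. The same lemma gives their theorem on the compound decision problem, in which past actions and losses are replaced by unbiased estimates of finite variance.

*Key words and phrases:* Almost uniform convergence, approachability, Bayes risk, compound decision, maximal inequality, norming sequence, vector loss.

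## 1. Introduction

Blackwell (1956a) gave a strategy that drives the average vector loss in a repeated game to a set $S$, provided $S$ satisfies a separation condition. Blackwell (1956b) applied it to the excess of an average loss over the Bayes risk. Fabian and Hannan (1997) made both results quantitative for finite games, compact $S$ and losses with finite second moments. Their main result, Theorem 2.4, concerns the distance $\delta_n$ of the average loss from $S$. With the constants $c$, $\sigma$, $C$ defined in Section 2, it asserts that

$$
nE\delta_n^2\le c^2\wedge\psi_n^2,\qquad \psi_n^2=(\sigma^2+C^2)\Big(1+\frac{5.0527}{\sqrt n}\,\theta\Big),\qquad \theta=\frac{C}{\sqrt{\sigma^2+C^2}}, \tag{1}
$$

and that $b_n\delta_n^2\to0$ almost uniformly whenever $\xi_n=b_n/n^2$ is positive, nonincreasing and summable. Their proof leads to a nonlinear recursion, 75 terms of which are computed numerically. It then invokes an inequality of Robbins and Siegmund (1971) for almost supermartingales.

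The simplest related argument we know is in Perchet (2014, Theorem 1.1 and Corollary 1.1), where the bound in probability is credited to Mertens, Sorin and Zamir (2015). It measures each new loss from the closest point of $S$ rather than from the current average, which makes the recursion linear. We take over this step. That argument goes on to build a supermartingale from the tail of a series, to bound its mean at time $N$ by the mean square estimate, and to apply Doob's inequality. This controls $\sup_{n\ge N}\delta_n$, and a further step is needed to bring in $b_n$.

We replace everything after the linear recursion by one display, relation (7). The device is to start at time 0, where there is nothing to estimate, and to use the truncated weights $\xi_n\wedge\xi_N$. Stopping at a first crossing goes back to Kolmogorov (1928), and its use with nonincreasing weights to Hájek and Rényi (1955) and Chow (1960). Nonincreasing norms appear in a deterministic approachability bound of Kwon, Wan and Ziliotto (2026, Theorem 2.7). Thus the ingredients are known, and the simplification lies in how little of them the full theorem needs.

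Section 2 contains the proof, followed by a stronger maximal inequality on which nothing else depends. Section 3 derives the compound decision theorem and Section 4 gives an example.

**Notation.** We write $a\wedge b$ for the smaller of two numbers, $a_+$ for the positive part and $\chi_A$ for the indicator of $A$. Sequences and vectors are enclosed in $\langle\ \rangle$, the inner product is $(x,y)$, and $e_i$ is the $i$th unit vector of $R^I$.

## 2. The Rate of Approach to a Set

**Definition 2.1.** A *game* is an $I$ by $J$ matrix $M$ of probability measures $m(i,j)$ on $R^k$ with finite second moments. Here $m(i,j)$ is the distribution of the loss when nature takes action $i$ and the statistician action $j$. Its mean is $l(i,j)$, and $L$ is the matrix of these means. Let $P$ and $Q$ be the sets of probability vectors in $R^I$ and $R^J$. Let $\mathcal X$ be a closed convex set that carries every $m(i,j)$, and let $c\le\infty$ be its diameter.

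A nonempty compact set $S\subset\mathcal X$ has *property BL* if there are maps $\pi:\mathcal X\to S$ and $\rho:\mathcal X\to Q$ such that $\pi(x)$ is a point of $S$ closest to $x$ and

$$
\big(x-\pi(x),\ p'L\rho(x)-\pi(x)\big)\le0\qquad\text{for all }x\in\mathcal X,\ p\in P. \tag{2}
$$

This is Blackwell's separation condition. The set $S$ need not be convex. Define the finite nonnegative constants $\sigma$, $C$, $\gamma$ by

$$
\sigma^2=\sup_{p,q}\int\|y-p'Lq\|^2\,(p'Mq)(dy),\qquad C=\sup_{x,p}\|p'L\rho(x)-\pi(x)\|,\qquad \gamma^2=c^2\wedge(\sigma^2+C^2). \tag{3}
$$

**Definition 2.2.** In a *sequence of plays* of $M$, information is described by σ-algebras $\mathbf F_0\subset\mathbf F_{0+}\subset\mathbf F_1\subset\mathbf F_{1+}\subset\cdots$. Strategies $f=\langle f_n\rangle$ of nature and $g=\langle g_n\rangle$ of the statistician consist of $\mathbf F_n$ measurable functions into $P$ and $Q$, respectively, for $n\ge0$. The actions $i_{n+1}$, $j_{n+1}$ are $\mathbf F_{n+}$ measurable and, given $\mathbf F_n$, independent with distributions $f_n$, $g_n$. The loss $X_{n+1}$ is $\mathbf F_{n+1}$ measurable and has distribution $m(i_{n+1},j_{n+1})$ given $\mathbf F_{n+}$. Hence its distribution given $\mathbf F_n$ is $f_n'Mg_n$.

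Set $\bar X_n=(X_1+\cdots+X_n)/n$. The strategy $g$ is *BL(S)* if $g_0$ has values in $\rho(S)$ and $g_n=\rho(\bar X_n)$ for $n\ge1$.

For fixed $g$, we write $d_n\to0$ *a.u.* (almost uniformly) if $\sup_f\Pr\{d_n\ge\varepsilon\text{ for some }n\ge N\}\to0$ as $N\to\infty$, for each $\varepsilon>0$.

Positive numbers $b_1,b_2,\dots$ form a *norming sequence* if $\xi_n=b_n/n^2$ is nonincreasing and summable. An example is $b_n=n/\log^{1+t}(n+1)$ with $t>0$. For a norming sequence set

$$
h_N=\sum_{n=1}^\infty(\xi_n\wedge\xi_N). \tag{4}
$$

By dominated convergence, $h_N\to0$.

**Lemma 2.3.** *Let $V_0=0,V_1,V_2,\dots$ be nonnegative random variables, $V_n$ being $\mathbf F_n$ measurable. Suppose that, for a number $a\ge0$,*

$$
E(V_{n+1}\mid\mathbf F_n)\le V_n+a\qquad\text{for all }n\ge0. \tag{5}
$$

*Then $EV_n\le na$ and, for every norming sequence, every $N\ge1$ and every $\varepsilon>0$,*

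$$
\Pr\{\xi_nV_n\ge\varepsilon\text{ for some }n\ge N\}\le ah_N/\varepsilon. \tag{6}
$$

**Proof.** Taking expectations in (5) gives $EV_n\le na$. Set $w_n=\xi_n\wedge\xi_N$, $z_n=w_nV_n$ and $z_0=0$. Since $w_n$ is nonincreasing, (5) gives $E(z_n-z_{n-1}\mid\mathbf F_{n-1})\le aw_n$. Let $\tau\le\infty$ be the first $n$ with $z_n\ge\varepsilon$. The event $\{\tau\ge n\}$ is in $\mathbf F_{n-1}$, so for every positive integer $T$,

$$
\varepsilon\Pr\{\tau\le T\}\le Ez_{\tau\wedge T}=\sum_{n=1}^TE\big[(z_n-z_{n-1})\chi_{\{\tau\ge n\}}\big]\le a\sum_{n=1}^Tw_n\le ah_N. \tag{7}
$$

Let $T\to\infty$ and note that $w_n=\xi_n$ for $n\ge N$. ∎

**Theorem 2.4.** *In a sequence of plays of a game $M$, let $S$ have property BL, let $g$ be a BL(S) strategy, and let $\delta_n$ be the distance of $\bar X_n$ from $S$. Then, for every strategy of nature and every $n\ge1$,*

$$
E\delta_n^2\le\gamma^2/n, \tag{8}
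$$

*and, for every norming sequence $\langle b_n\rangle$, every $N\ge1$ and every $\varepsilon>0$,*

$$
\Pr\{b_n\delta_n^2\ge\varepsilon\text{ for some }n\ge N\}\le\gamma^2h_N/\varepsilon. \tag{9}
$$

*In particular, (1) holds and $b_n\delta_n^2\to0$ a.u.*

**Proof.** Set $\delta_0=0$ and fix $n\ge0$. Let $x=\bar X_n$ if $n\ge1$. If $n=0$, let $x$ be a point of $S$ with $g_0=\rho(x)$. Set $s=\pi(x)$. Since $s$ is in $S$,

$$
(n+1)\delta_{n+1}\le(n+1)\|\bar X_{n+1}-s\|=\|n(x-s)+(X_{n+1}-s)\|. \tag{10}
$$

Write $E_n$ for integration with respect to the conditional distribution $f_n'M\rho(x)$ of $X_{n+1}$, whose mean is $r=f_n'L\rho(x)$. The points $x$, $s$, $r$ are held fixed in this integration, so $\pi$ need not be measurable. By (3),

$$
E_n\|X_{n+1}-s\|^2=E_n\|X_{n+1}-r\|^2+\|r-s\|^2\le\sigma^2+C^2 .
$$

The left side is also at most $c^2$, because $X_{n+1}$ and $s$ lie in $\mathcal X$. Hence it is at most $\gamma^2$. Square (10), integrate and use (2):

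$$
E_n\big[(n+1)^2\delta_{n+1}^2\big]\le n^2\delta_n^2+2n\,(x-s,\ r-s)+\gamma^2\le n^2\delta_n^2+\gamma^2. \tag{11}
$$

Lemma 2.3, with $V_n=n^2\delta_n^2$ and $a=\gamma^2$, gives (8) and (9). The last assertion follows because $\gamma^2\le c^2\wedge\psi_n^2$, and because $h_N$ tends to 0 and does not depend on $f$. ∎

**Remark 2.5.** This completes the proof of the theorem of Fabian and Hannan, and shows that the term containing 5.0527 can be deleted from (1). Equality in (8) is attained for $I=J=1$, $\mathcal X=R^k$ and $S=\{l(1,1)\}$.

For $b_n=1$ we have $h_N\le2/N$. Then (9) bounds the probability that $\delta_n\ge\varepsilon$ for some $n\ge N$ by $2\gamma^2/(N\varepsilon^2)$, which is the form of the inequality in Perchet (2014, Corollary 1.1).

Even the stopping time can be avoided. The next theorem implies the a.u. convergence by Markov's inequality, and we have not seen it stated elsewhere. Its proof uses the fact that the strategy also approaches every neighborhood of $S$ (compare Perchet (2014, Corollary 1.6) for convex $S$), and ties the radius to the running maximum. Pathwise inequalities for a running maximum are familiar from proofs of Doob's $L_2$ inequality; see Burkholder (1991) and Acciaio et al. (2013).

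**Theorem 2.6.** *Under the hypotheses of Theorem 2.4, for every strategy of nature, every norming sequence and every $N\ge1$,*

$$
E\sup_{n\ge N}b_n\delta_n^2\le4\gamma^2h_N .
$$

**Proof.** Set $\alpha_n=\sqrt{\xi_n\wedge\xi_N}$, $y_0=0$, $y_n=\alpha_nn\delta_n$, and

$$
u_n=\tfrac12\max\{y_0,\dots,y_n\},\qquad \Phi_n=u_n^2+(y_n-u_n)_+^2 .
$$

Either $u_{n+1}=u_n$, or $u_{n+1}=y_{n+1}/2$, which minimizes $u^2+(y_{n+1}-u)_+^2$ over $u$. In both cases $\Phi_{n+1}\le u_n^2+(y_{n+1}-u_n)_+^2$.

With $x$, $s$, $E_n$ as in the preceding proof, set $v=\alpha_{n+1}n(x-s)$ and $W=\alpha_{n+1}(X_{n+1}-s)$. Then $\|v\|\le y_n$. Choose $t\in[0,1]$ with $\|tv\|=(\|v\|-u_n)_+$, so that $\|v-tv\|\le u_n$. By (10), $(y_{n+1}-u_n)_+\le\|tv+W\|$. Expanding the square as in (11) gives

$$
E_n\Phi_{n+1}\le u_n^2+\|tv\|^2+\alpha_{n+1}^2\gamma^2\le\Phi_n+\alpha_{n+1}^2\gamma^2 .
$$

Since $\Phi_0=0$, we obtain $Eu_n^2\le E\Phi_n\le\gamma^2h_N$. As $y_n^2=b_n\delta_n^2$ for $n\ge N$, monotone convergence completes the proof. ∎

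## 3. The Sequence-Compound Problem

**Remark 3.1.** Now the loss is real, and the statistician compares the average loss with the Bayes risk against the empirical distribution of nature's actions. Only estimates of past actions and losses are available. The setting is that of Assumption 3.2 in Fabian and Hannan (1997). We make explicit the joint conditional distribution of the loss and its estimates, which their Lemma 3.4 uses. We require only the expected losses to be nonnegative.

**Assumption 3.2.** $M$ is a game with $k=1$ and all $l(i,j)\ge0$. Set

$$
\beta(p)=\min_{q\in Q}p'Lq,\qquad B=\{\langle p,x\rangle;\ p\in P,\ x\in\mathcal X,\ 0\le x\le\beta(p)\}.
$$

Under actions $i$ and $j$, the loss $X$, an $I$-dimensional estimate $U$ and a real estimate $Y$ have a joint distribution $\mu_{ij}$. Under it, $X$ has distribution $m(i,j)$ and, for finite constants $K_U$, $K_Y$,

$$
EU=e_i,\qquad EY=l(i,j),\qquad E\|U-e_i\|^2\le K_U^2,\qquad E(Y-X)^2\le K_Y^2. \tag{12}
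$$

The triple $\langle X_{n+1},U_{n+1},Y_{n+1}\rangle$ is $\mathbf F_{n+1}$ measurable and has distribution $\mu_{i_{n+1}j_{n+1}}$ given $\mathbf F_{n+}$.

For a fixed $\kappa>0$, give $R^I\times R$ the inner product with norm $\|\langle u,y\rangle\|^2=\kappa^2\|u\|^2+y^2$, and set $K=(\kappa^2K_U^2+K_Y^2)^{1/2}$. Let $\tilde M$ be the game with loss $\langle U,Y\rangle$. The objects of Section 2 that refer to $\tilde M$ and $B$ carry a tilde, and $\tilde{\mathcal X}\supset B$. The statistician uses a BL(B) strategy for $\tilde M$.

**Remark 3.3.** Section 2 applies to $\tilde M$, since multiplying $U$ by $\kappa$ turns the norm into the usual one.

That $B$ has property BL is due to Blackwell (1956b), and we recall the reason. The function $\beta$ is concave and continuous, so $B$ is compact and convex. For each $p$, a Bayes action $q$ gives $p'\tilde Lq=\langle p,\beta(p)\rangle\in B$. If $s$ is the projection of $x$ on $B$, it follows that $\max_p\min_q\,(x-s,\ p'\tilde Lq-s)\le0$. By the minimax theorem for matrix games (von Neumann (1928)), the maximum and minimum may be interchanged. This gives (2).

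**Theorem 3.4.** *Let Assumption 3.2 hold. Let $K_\eta$ be the Lipschitz constant of $\eta(p,x)=(x-\beta(p))_+$ on $P\times\mathcal X$ in the norm above. Set $p_n=(e_{i_1}+\cdots+e_{i_n})/n$, $\eta_n=\eta(p_n,\bar X_n)$ and $A=K_\eta^2(K+\tilde\gamma)^2$. Then, for every strategy of nature, every norming sequence, all $n,N\ge1$ and every $\varepsilon>0$,*

$$
E\eta_n^2\le A/n,\qquad \Pr\{b_n\eta_n^2\ge\varepsilon\text{ for some }n\ge N\}\le Ah_N/\varepsilon. \tag{13}
$$

*In particular, $b_n\eta_n^2\to0$ a.u.*

**Proof.** Let $G_0=0$, and let $G_n=n\big(\langle\bar U_n,\bar Y_n\rangle-\langle p_n,\bar X_n\rangle\big)$ be the accumulated error of estimation, where bars denote averages. By (12), given $\mathbf F_n$, the increment $G_{n+1}-G_n$ has mean 0 and mean square norm at most $K^2$. Therefore

$$
E(\|G_{n+1}\|^2\mid\mathbf F_n)\le\|G_n\|^2+K^2. \tag{14}
$$

The point $\langle p_n,\bar X_n\rangle$ is within $\tilde\delta_n+\|G_n\|/n$ of $B$, and $\eta$ vanishes on $B$. Hence, for every $t>0$,

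$$
n^2\eta_n^2\le K_\eta^2\big(n\tilde\delta_n+\|G_n\|\big)^2\le K_\eta^2\big[(1+t)\,n^2\tilde\delta_n^2+(1+t^{-1})\|G_n\|^2\big].
$$

Call the right side $V_n$. By (11) and (14), it satisfies (5) with $a=K_\eta^2[(1+t)\tilde\gamma^2+(1+t^{-1})K^2]$. The infimum of $a$ over $t>0$ is $A$, so Lemma 2.3 gives (13). ∎

Since $\tilde\gamma\le\tilde c\wedge\tilde\psi_n$, this contains Theorem 3.6 of Fabian and Hannan (1997).

## 4. An Example

Consider Case 3 in Section 4 of Fabian and Hannan (1997). There $I=J=2$, and $l(i,j)$ is 0 for $i=j$ and 1 otherwise. The loss is $l(i,j)$ plus a centered Bernoulli variable of variance $.16$. Past actions and losses are observed, so $U=e_i$, $Y=X$ and $K=0$.

Under any randomized actions, $U$ contributes at most $\kappa^2/2$ to the variance and $Y$ at most $.25+.16$. Thus $\tilde\sigma^2\le.41+.5\kappa^2$. The set $B$ and all expected losses lie in $P\times[0,1]$, so $\tilde C^2\le1+2\kappa^2$. Since $\beta(p)$ is the smaller coordinate of $p$, the Schwarz inequality gives $K_\eta^2\le1+1/(2\kappa^2)$. With $\kappa=.73$, Theorem 3.4 yields

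$$
nE\eta_n^2\le\Big(1+\frac1{2\kappa^2}\Big)(1.41+2.5\kappa^2)\le5.316\qquad\text{for all }n\ge1 .
$$

The earlier bound for the same strategy is $15.169\wedge[5.316(1+4.386/\sqrt n)]$. Its limiting value is therefore valid from the first play on.
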